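# Sharp Anytime-Valid Inference for Quantile Distributional Reinforcement Learning with a Fixed Number of Counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence sequences for linear functionals of the quantile Bellman fixed point of a tabular Markov decision process (MDP). Cheng and Zhang (2026a) obtained intervals of length $O(\rho_t)$, where $\rho_t=\sqrt{2\log\log t/t}$, using at least order $\sqrt t$ counters. They left the sharp leading constant open. We determine this constant and attain it with a number of counters that does not grow with $t$. Our intervals have a closed form and finite-sample simultaneous coverage for arbitrary reward laws on $[0,1]$. For regular MDPs under synchronous, asynchronous or Markovian sampling, their length is $(2\sigma+o(1))\rho_t$ almost surely, where $\sigma^2$ is the efficient variance. No procedure improves on $2\sigma$ outside a meagre set of MDPs. At an individual MDP the optimal constant is exactly half as large: no valid procedure improves on $\sigma$ anywhere, and a single valid procedure attains $\sigma$ on a dense set.

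## 1 Introduction

Distributional reinforcement learning evaluates a policy through the law of its discounted return (Bellemare et al., 2017). Quantile methods store $m$ atoms per state and target the fixed point of a projected Bellman equation (Dabney et al., 2018). The quantiles, tail averages and mean of the resulting distribution are linear functionals of this fixed point. When data are monitored as they arrive, confidence intervals for these functionals should be valid at all times simultaneously.

Cheng and Zhang (2026a, Theorems 3.5–3.7) constructed such intervals by inverting coordinatewise betting tests. Their intervals have length $O(\rho_t)$, a rate they proved optimal on a specially constructed family of MDPs. Their online version keeps $O(|\mathcal S|^2t^\zeta)$ counters with $\zeta\ge1/2$, and it defines each interval by an optimization in $|\mathcal S|m$ variables. They ask for the sharp leading constant.

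This paper answers that question and removes both the growing histogram and the optimization.

The natural route to an efficient interval is to linearize the Bellman equation at a pilot estimate. However, the linearization error depends on the unknown smoothness of the rewards, so finite-sample coverage requires a bound on it computed from the data. We obtain one from the monotonicity of distribution functions, which reduces the problem to checking a fine grid near the pilot. The increments on this grid are small probabilities and can be measured from few samples. We can therefore visit the grid points one after another, reuse the same counters, and remember only the worst discrepancy.

### 1.1 Our Contributions

Theorem 3.1 gives a confidence sequence of length $(2\sigma+o(1))\rho_t$, together with a finite-time length bound. It stores $O(|\mathcal S|^2|\mathcal A|m^2)$ integers of $O(\log t)$ bits, which is the optimal order of memory in $t$. Its coverage allows reward atoms and adaptive sampling. Corollary 3.1 gives the same constant for all linear functionals at once.

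The constant $2\sigma$ is at most one twentieth of the constant in the earlier bound. Moreover, $\sigma^2$ can be arbitrarily smaller than the asymptotic variance of averaged quantile temporal-difference learning (QTD); see Proposition 2.1.

Theorems 3.2 and 3.3 show that the question has two answers. The constant $2\sigma$ is optimal outside a meagre set, so it cannot be improved throughout any open set of MDPs. The optimal constant at a prescribed MDP is $\sigma$. The latter lower bound holds at every regular MDP with $\sigma>0$.

### 1.2 Related Work

**Distributional Reinforcement Learning.** Rowland et al. (2024) proved that QTD converges. Cheng, Li, Peng and Zhang (2026) gave finite-sample rates for QTD, and Cheng and Zhang (2026b) gave near-minimax rates for model-based estimation.

**Statistical Analysis of Reinforcement Learning.** Cheng, Peng and Zhang (2026) derived the semiparametric efficiency bound for the quantile fixed point under a generative model. Our $\sigma^2$ is its counterpart for the sampling schemes below. Their intervals are asymptotic and concern a fixed time, as does the inference of Peng and Zhang (2026) for distributional temporal-difference learning. Bonnerjee and Ramdas (2026) give anytime-valid envelopes for the iterates of stochastic algorithms.

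**Anytime-Valid Inference.** For quantiles of directly observed variables, Howard and Ramdas (2022) come arbitrarily close to the iterated-logarithm constant. For means, Ramdas and Martinez-Taboada (2026) attain it. Neither problem involves a coupled nonlinear equation with an unknown Jacobian.

We use several known ideas.

- Our centre is a one-step estimator (van der Vaart, 1998, §5.7).
- Narrowing in on a quantile with a few counters appears in Guha and McGregor (2009).
- Lemma 4.2 is the maximal-coordinate comparison of Cheng and Zhang (2026a), adapted to atoms.
- Lemma 4.3 combines the mixtures of Robbins and Siegmund (1970) with the supermartingale of Fan et al. (2015) and Howard et al. (2021).
- The lower bounds build on the nested tests of Duchi and Haque (2024) and the multiscale arguments of Farrell (1964) and Chen and Li (2015).
- Theorem 3.3 is a sequential relative of Hodges' superefficiency (Le Cam, 1953). It uses boundaries tuned to short time windows, as in Shin et al. (2021).

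Section 2 fixes notation and Section 3 states the results. Section 4 derives them from lemmas that are proved in the appendices.

## 2 Preliminaries

### 2.1 Problem Setup

The MDP has finite state and action spaces $\mathcal S,\mathcal A$, transition kernel $P$, discount $\gamma\in(0,1)$ and rewards in $[0,1]$. The policy $\pi$ is known, and actions with $\pi(a|s)=0$ are discarded.

We treat two models, and the statistician knows which is in force. In the *product model*, the reward and the next state are independent given $(s,a)$. This is the main model of Cheng and Zhang (2026a). In the *joint model*, the reward law may also depend on the next state $v$. On-policy data without recorded actions form a joint model with one action.

Each unknown transition law or reward law is called a *source*. We index sources by $e$ and write $Q_e$ for their laws. A transition consists of two *draws*: the next state from a transition source, followed by the reward from a reward source.

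Data arrive in rounds, each containing at most one transition from each state. A round therefore has at most $2|\mathcal S|$ draws, and at most one from each source. Under *adaptive sampling*, the state and action of each transition may depend arbitrarily on the past.

In the three *standard mechanisms*, actions follow $\pi$ and state $s$ has long-run frequency $\nu_s$:

- *Synchronous:* every state is sampled in every round, so $\nu_s=1$.
- *Asynchronous:* states are i.i.d. from a fixed law $(\nu_s)$ with full support.
- *Markovian:* one trajectory is observed from a fixed initial law, and $(\nu_s)$ is the stationary law.

The frequency $\nu_e$ of a source is $\nu_s\pi(a|s)$, multiplied by $P(v|s,a)$ for a reward source of the joint model.

### 2.2 The Quantile Bellman Equation

Let $d=|\mathcal S|m$ and $\tau_i=(2i-1)/(2m)$. There is a unique $\theta^*\in[0,(1-\gamma)^{-1}]^d$ such that each $\theta^*(s,i)$ is the left $\tau_i$-quantile of $R+\gamma\theta^*(S',J)$ (Dabney et al., 2018; Rowland et al., 2024). Here $(A,R,S')$ is a transition from $s$ under $\pi$, and $J$ is independent and uniform on $[m]$. Our target is $\psi=c^\top\theta^*$, normalized by $\|c\|_\infty\le1$.

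Let $\mathcal Y$ be the set of *terms* $y=(s,i,a,v,j)$, so that $|\mathcal Y|\le|\mathcal S|^2|\mathcal A|m^2$. A term has a transition source $e(y)$ and a reward source $e'(y)$, whose distribution function we denote by $F_y$. With $\mathbf e_{s,i}$ a coordinate vector, put

$$P_y=P(v|s,a),\qquad b_y=\frac{\pi(a|s)}m\mathbf e_{s,i},\qquad x_y(\theta)=\theta(s,i)-\gamma\theta(v,j),\qquad x_y^*=x_y(\theta^*).$$

A term is *live* if $P_y>0$. Let $\tau\in\mathbb R^d$ have entries $\tau_i$. The Bellman score is

$$h(\theta)=\sum_y b_yP_yF_y(x_y(\theta))-\tau .$$

The definition of a quantile gives, coordinatewise,

$$\sum_y b_yP_yF_y(x_y^*-)\le\tau\le\sum_y b_yP_yF_y(x_y^*).\tag{1}$$

### 2.3 Main Assumptions

Coverage will need no further assumptions. For statements about length, we call an MDP *regular* if it satisfies the assumptions of Cheng and Zhang (2026a).

**Assumption 1.** For each live term, $F_y$ has a density $p_y$ that is Lipschitz on $[0,1]$ and positive on $(0,1)$. We extend it by zero.

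**Assumption 2.** For each live term, $x_y^*\notin\{0,1\}$.

**Assumption 3.** Under Markovian sampling, the state chain is irreducible and aperiodic.

For a regular MDP, $h(\theta^*)=0$, and the Jacobian

$$G=\sum_{y\text{ live}}b_yP_y\,p_y(x_y^*)\,\nabla x_y^\top$$

is invertible by Lemma 4.4. With $\omega_y=c^\top G^{-1}b_y$, define

$$g_e=-\sum_{y:e(y)=e}\omega_yF_y(x_y^*)\big(1_{\{v\}}-P_y\big)-\sum_{y:e'(y)=e}\omega_yP_y\big(1_{(-\infty,x_y^*]}-F_y(x_y^*)\big).\tag{2}$$

For each $e$, only one of the two sums is nonempty. The *efficient variance* is

$$\sigma^2=\sigma_c^2=\sum_{e:\nu_e>0}Q_e(g_e^2)/\nu_e.$$

For comparison, let $w=G^{-\top}c$ and

$$Y_s=\frac1m\sum_{i,j}w_{s,i}1\{R+\gamma\theta^*(S',j)\le\theta^*(s,i)\}.$$

The asymptotic variance of averaged QTD is $\sigma_{\rm QTD}^2=\sum_s\operatorname{Var}(Y_s)/\nu_s$ (Cheng and Zhang, 2026a, Theorems 3.1–3.3). Let $\kappa_{s,i}$ be the density of $R+\gamma\theta^*(S',J)$ at $\theta^*(s,i)$.

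**Proposition 2.1.** *For a regular MDP,*

$$2\sigma\le2\sigma_{\rm QTD}\le\frac{\|c\|_1}{(1-\gamma)\min_{s,i}\kappa_{s,i}\,\sqrt{\min_s\nu_s}}.$$

*The ratio $\sigma/\sigma_{\rm QTD}$ can be arbitrarily small. If $c\ge0$ and $c\ne0$, then $\sigma>0$.*

The coefficient of $\rho_t$ obtained in the proofs of Cheng and Zhang (2026a, Theorems 3.5 and 3.6) is at least 20 times the right-hand side.

## 3 Main Results

### 3.1 Online Inference by Certified Linearization

Let $t_k=\lceil\exp((14/13)^k)\rceil$. The procedure consists of overlapping *runs*. Run $k\ge1$ starts after round $t_{k-1}$, supplies the intervals for $t_k\le t<t_{k+1}$, and is then erased. Thus $k\asymp\log\log t$, and at most two runs are active at a time. Run $k$ uses

$$L=\lceil t_{k+1}^{1/7}\rceil,\qquad r=L^{-3},\qquad \ell=\big\lceil\log(64|\mathcal Y|k^2t_{k+1}/\alpha)\big\rceil .$$

A run divides its rounds into consecutive *batches*. To *measure* a probability $Q_e(B)$, with $B$ fixed before the batch, it records the number $N$ of draws from $e$ and the fraction $\hat p$ that fall in $B$. The error bar is

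$$\operatorname{err}(\hat p)=2\sqrt{\hat p\ell/N}+\ell/N.$$

If $N=0$, we set $\hat p=0$ and $\operatorname{err}(\hat p)=1$.

A *query* at $\theta$ is a batch that measures every $P_y$ and every $F_y(x_y(\theta))$. It returns

$$\hat h=\sum_yb_y\hat P_y\hat F_y-\tau,\qquad \operatorname{err}(\hat h)=\sum_yb_y\big[\operatorname{err}(\hat P_y)+\hat P_y\operatorname{err}(\hat F_y)\big].$$

**Algorithm 1 (run $k$).**

1. *Search.* Put $r_j=(1-\gamma)^{-1}((2+\gamma)/3)^j$ and $\theta^0=0$. For $j=0,1,\dots$, as long as $r_j>(1-\gamma)r/4$, query $\theta^j$ for $\ell^2L^6$ rounds and set
$$\theta^{j+1}=\theta^j-\tfrac13(1-\gamma)r_j\operatorname{sign}(\hat h).$$
The sign is taken coordinatewise, with $\operatorname{sign}(0)=1$. Call the last iterate $\bar\theta$, and put $\bar x_y=x_y(\bar\theta)$.

2. *Bracket.* Query $\bar\theta+r\mathbf1$ and $\bar\theta-r\mathbf1$ for $\ell^2L^6$ rounds each. Abort unless $\hat h>\operatorname{err}(\hat h)$ in the first query and $\hat h<-\operatorname{err}(\hat h)$ in the second, in every coordinate.

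3. *Scan.* The increment $D_y(u)=F_y(\bar x_y+u)-F_y(\bar x_y)$ is, up to sign, the probability of an interval. Measure all $D_y(r)$ for $L^5$ rounds and put $\tilde p_y=\hat D_y(r)/r$. Then, for each $u\in L^{-4}\{-2L,\dots,2L\}$ in turn, measure all $D_y(u)$ for $L^5$ rounds. Keep running maxima to obtain
$$\eta_y=\tilde p_yL^{-4}+\max_u\big\{|\hat D_y(u)-\tilde p_yu|+\operatorname{err}(\hat D_y(u))\big\}.$$

4. *Linearize.* Query $\bar\theta$ for $L^5$ rounds and call the results $\tilde P_y,\tilde F_y,\tilde h$. If source $e$ was drawn $N$ times, put $\tilde\nu_e=\max\{N,1\}/L^5$. Abort if $\tilde G=\sum_yb_y\tilde P_y\tilde p_y\nabla x_y^\top$ is singular.

5. *Count.* Query $\bar\theta$ for all remaining rounds of the run.

To form the interval, put $\tilde\omega_y=c^\top\tilde G^{-1}b_y$. Define $\tilde g_e$ by (2), with $\tilde\omega_y,\tilde P_y,\tilde F_y,\bar x_y$ in place of $\omega_y,P_y,F_y(x_y^*),x_y^*$.

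Suppose that by time $t$, Step 5 has lasted $n\ge1$ rounds and has seen draws $X_l$ from sources $e_l$. Let $N_e$ of them come from $e$. Set

$$Z_l=\frac{\tilde g_{e_l}(X_l)}{\tilde\nu_{e_l}},\qquad H=1+\max_e\frac{\|\tilde g_e\|_\infty}{\tilde\nu_e},\qquad \chi_e=\Big|\frac{N_e}{n\tilde\nu_e}-1\Big|,$$

$$\hat\psi_t=c^\top(\bar\theta-\tilde G^{-1}\tilde h)+\frac1n\sum_lZ_l,\qquad V_t=\max\Big\{H^2,\sum_lZ_l^2\Big\}.$$

The bias certificate is

$$B_t=\sum_y|\tilde\omega_y|\Big[\Delta_y+\chi_{e(y)}\tilde F_y\operatorname{err}(\tilde P_y)+\chi_{e'(y)}\tilde P_y\operatorname{err}(\tilde F_y)\Big],$$

where

$$\Delta_y=\tilde P_y\eta_y+\operatorname{err}(\tilde P_y)\min\{1,\operatorname{err}(\tilde F_y)+2r\tilde p_y+\eta_y\}.$$

Let $I_t(z,V)$ be the closed interval with centre $\hat\psi_t$ and radius

$$B_t+\frac{z\sqrt V+Hz^2}{n}.$$

If $t<t_1$, or the run has aborted or has not reached Step 5, let it be $\mathbb R$. We report $I_t=I_t(z_k,V_t)$, where $z_k\ge1$ solves

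$$4\log(8|\mathcal S|t_{k+1})\,z_k\exp(-z_k^2/2)=\frac{\alpha}{4k^2}.\tag{3}$$

### 3.2 Coverage, Length and Memory

**Theorem 3.1.** *Fix $\alpha\in(0,1)$.*

*(a) For every MDP and every adaptive sampling scheme, $\mathbb P(\psi\in I_t\text{ for all }t)\ge1-\alpha$.*

*(b) For a regular MDP under a standard mechanism,*

$$\lim_{t\to\infty}\frac{\operatorname{length}(I_t)}{\rho_t}=2\sigma\quad\text{almost surely}.$$

*Moreover, let $U_t=\log\log t+\log(1/\alpha)$. There is a constant $C$, independent of $\alpha$ and $c$, such that with probability at least $1-\alpha$, coverage holds and, for all $t\ge C\log^C(3/\alpha)$,*

$$\operatorname{length}(I_t)\le2\sigma\sqrt{\frac{2U_t+5\log U_t+C}{t}}+\frac{C\log(t/\alpha)}{t^{4/7}}.$$

*(c) For fixed $\gamma$, the state kept after round $t$ consists of $O(|\mathcal S|^2|\mathcal A|m^2)$ integers of $O(\log t)$ bits each. It does not depend on $c$.*

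**Corollary 3.1.** *The same state determines polyhedra $C_t\subseteq\mathbb R^d$ with $\mathbb P(\theta^*\in C_t\text{ for all }t)\ge1-\alpha$ in the setting of (a). In the setting of (b), almost surely,*

$$\limsup_{t\to\infty}\ \sup_{\|c\|_\infty\le1}\Big(\frac{\operatorname{length}(c^\top C_t)}{\rho_t}-2\sigma_c\Big)\le0 .$$

### 3.3 Optimality of the Leading Constant

Fix $\mathcal S,\mathcal A,\pi,\gamma,m,c$, the model, a standard mechanism, and the supports of the transition laws. Let $\mathfrak M$ be the set of regular MDPs with these data and with $\sigma>0$. We ignore sources with $\nu_e=0$. Metrize $\mathfrak M$ by the maximum norm on transition probabilities and the norm $\|\cdot\|_\infty+\operatorname{Lip}(\cdot)$ on reward densities over $[0,1]$.

A set is *meagre* if it is a countable union of nowhere dense sets. By Lemma 4.6, a meagre set contains no nonempty open subset of $\mathfrak M$.

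Let $\mathcal F_t$ be generated by the first $t$ rounds and an independent random seed. An *interval rule* is any sequence of closed $\mathcal F_t$-measurable intervals $J_t$, possibly empty or unbounded. No memory restriction is imposed. Write

$$\mathcal L=\limsup_{t\to\infty}\frac{\operatorname{length}(J_t)}{\rho_t},\qquad A_{\mathcal M}=\{\psi(\mathcal M)\in J_t\text{ for all }t\}.$$

**Theorem 3.2.** *Every interval rule has the following properties.*

*(a) For all $\mathcal M$ outside a meagre subset of $\mathfrak M$,*

$$\mathbb P_{\mathcal M}\big(A_{\mathcal M}\cap\{\mathcal L<2\sigma(\mathcal M)\}\big)=0.$$

*(b) If the rule has simultaneous coverage at least $1-\alpha$ on a neighbourhood of $\mathcal M\in\mathfrak M$, then*

$$\mathbb P_{\mathcal M}\big(A_{\mathcal M}\cap\{\mathcal L\ge\sigma(\mathcal M)\}\big)\ge1-\alpha.$$

Theorem 3.1 attains the bound in (a). The next result attains the bound in (b).

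**Theorem 3.3.** *Let $\Xi\subset\mathbb R$ be countable. The state of Algorithm 1 determines intervals $I_t^\circ\subseteq I_t$ that retain the coverage in Theorem 3.1(a). For every regular MDP with $\psi\in\Xi$, under a standard mechanism,*

$$\limsup_{t\to\infty}\frac{\operatorname{length}(I_t^\circ)}{\rho_t}\le\sigma\quad\text{almost surely}.$$

For $\Xi=\mathbb Q$, these MDPs are dense in $\mathfrak M$, by Lemma 4.7(i).

**Remark 3.1 (memory).** Logarithmic memory is necessary. Suppose that $J_t$ is a deterministic function of $t$ and $b_t$ stored bits. Suppose also that, at each MDP in a nonempty open subset of $\mathfrak M$, with positive probability $J_t$ eventually covers $\psi$ and has length at most $t^{-1/3}$.

The possible outputs this short have total length at most $2^{b_t}t^{-1/3}$. By Lemma 4.7(i), there is a nondegenerate interval each of whose points lies in their union for all large $t$. Fatou's lemma gives $b_t\ge\frac13\log_2t-O(1)$.

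## 4 Proof Outlines

This section proves the theorems in full, given the stated lemmas. The lemmas are proved in Appendix A.

### 4.1 Coverage and Memory

Call a run *accurate* if every measurement of a probability $p$ satisfies $|\sqrt{\hat p}-\sqrt p|\le\sqrt{\ell/N}$ at every moment of its batch at which $N\ge1$.

**Lemma 4.1.** *Run $k$ is accurate with probability at least $1-\alpha/(16k^2)$. In an accurate run, $|\hat p-p|\le\operatorname{err}(\hat p)$ and $|\hat h-h(\theta)|\le\operatorname{err}(\hat h)$. If $N\ge1$, also $\operatorname{err}(\hat p)\le2\sqrt{p\ell/N}+3\ell/N$.*

**Lemma 4.2.** *In any MDP, if $r>0$ and $h(\theta-r\mathbf1)<0<h(\theta+r\mathbf1)$ coordinatewise, then $\|\theta-\theta^*\|_\infty\le r$.*

**Lemma 4.3.** *Let $(Z_l)$ be adapted to $(\mathcal G_l)$, with $|Z_l|\le H$. Put $W_N=\sum_{l\le N}(Z_l-\mathbb E[Z_l|\mathcal G_{l-1}])$. For $z\ge1$ and $0<V_-\le V_+$,*

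$$\mathbb P\Big(\exists N,\ \exists V\in[V_-,V_+]:\sum_{l\le N}Z_l^2\le V,\ |W_N|\ge z\sqrt V+Hz^2\Big)\le4\log\Big(\frac{4V_+}{V_-}\Big)z\exp\Big(-\frac{z^2}2\Big).$$

**Proof of Theorem 3.1(a).** Consider an accurate run that reaches Step 5. Step 2 and Lemma 4.2 give $\|\bar\theta-\theta^*\|_\infty\le r$. Hence $u_y=x_y^*-\bar x_y$ satisfies $|u_y|<2r$.

By (1), there are numbers $F_y^\circ\in[F_y(x_y^*-),F_y(x_y^*)]$ with $\sum_yb_yP_yF_y^\circ=\tau$. Choose adjacent scan points $u^-<u_y\le u^+$. Monotonicity gives

$$D_y(u^-)\le F_y^\circ-F_y(\bar x_y)\le D_y(u^+),$$

and therefore

$$|F_y^\circ-F_y(\bar x_y)-\tilde p_yu_y|\le\eta_y.\tag{4}$$

We now use the identity

$$P_yF_y^\circ=\tilde P_y\tilde F_y+\tilde F_y(P_y-\tilde P_y)+\tilde P_y(F_y(\bar x_y)-\tilde F_y)+\tilde P_y\tilde p_yu_y+\mathrm{rem}_y,$$

where

$$\mathrm{rem}_y=(P_y-\tilde P_y)(F_y^\circ-\tilde F_y)+\tilde P_y\big(F_y^\circ-F_y(\bar x_y)-\tilde p_yu_y\big).$$

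Accuracy and (4) give $|\mathrm{rem}_y|\le\Delta_y$. Multiply the identity by $\tilde\omega_y$ and sum over $y$. Since $\sum_yb_y\tilde P_y\tilde p_yu_y=\tilde G(\theta^*-\bar\theta)$, we obtain

$$\psi=c^\top(\bar\theta-\tilde G^{-1}\tilde h)+\sum_eQ_e\tilde g_e-\sum_y\tilde\omega_y\mathrm{rem}_y.$$

Let $W=\sum_l(Z_l-Q_{e_l}\tilde g_{e_l}/\tilde\nu_{e_l})$. Then

$$\hat\psi_t-\psi-\frac Wn=\sum_e\Big(\frac{N_e}{n\tilde\nu_e}-1\Big)Q_e\tilde g_e+\sum_y\tilde\omega_y\mathrm{rem}_y.$$

Bounding each $Q_e\tilde g_e$ by the error bars of Step 4 yields

$$|\hat\psi_t-\psi|\le B_t+|W|/n.\tag{5}$$

Condition on Steps 1–4 and use the filtration that reveals each source before its draw. In this filtration $W$ is a martingale, whether or not the run is accurate. Also $H^2\le V_t\le2|\mathcal S|t_{k+1}H^2$.

By Lemma 4.3 and (3), the probability that $|W|\ge z_k\sqrt{V_t}+Hz_k^2$ at some time of the run is at most $\alpha/(4k^2)$. Together with Lemma 4.1 and (5), this gives

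$$\mathbb P\big(\psi\notin I_t\text{ for some }t\in[t_k,t_{k+1})\big)\le\frac{5\alpha}{16k^2}.\tag{6}$$

The sum over $k$ is less than $0.52\alpha$. ∎

**Proof of Theorem 3.1(c).** The schedule is deterministic. Each search coordinate is determined by its $O(\log L)=O(\log t)$ signs. Each measurement is a pair of integers at most $t$.

Besides the current batch, a run retains the slope batch, the batch of Step 4, and the maximizing scan point of each term with its counts. This is $O(|\mathcal Y|)$ integers.

Finally, $\tilde g_e$ and $\tilde g_e^2$ are linear combinations of $1$ and the indicators measured in Step 5. Hence $\sum Z_l$ and $\sum Z_l^2$ can be recovered from the counts for any $c$. ∎

### 4.2 Interval Length

**Lemma 4.4.** *For a regular MDP, every $\kappa_{s,i}$ is positive, and $G=\operatorname{diag}(\kappa_{s,i})(I-\gamma K)$ for a stochastic matrix $K$. Moreover, there is $\kappa>0$ with the following property. If $0<\delta\le1$ and*

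$$\pm\big(\theta(s,i)-\theta^*(s,i)\big)\ge\gamma\|\theta-\theta^*\|_\infty+\delta,$$

*then $\pm h_{s,i}(\theta)\ge\kappa\delta$.*

**Lemma 4.5.** *Consider a regular MDP, a standard mechanism, and functions with $|\phi_e|\le1$. For the draws in any fixed window of $n$ rounds, conditionally on the past,*

$$\mathbb P\Big(\Big|\sum_l\phi_{e_l}(X_l)-n\sum_e\nu_eQ_e\phi_e\Big|>x\sqrt n\Big)\le C\exp(-x^2/C),\qquad x>0.$$

*The constant is locally uniform in the transition kernel.*

**Proof of Theorem 3.1(b).** Constants below depend only on the MDP, $\pi$, $m$ and the mechanism. Let $t\in[t_k,t_{k+1})$ satisfy $t\ge C\log^C(3/\alpha)$. Then

$$t^{1/7}\le L=O(t^{2/13}),\qquad \log t\le\ell=O(\log(t/\alpha)).$$

By enlarging $C$, we may assume that $\ell$ exceeds any given constant and that $\ell\le L^{1/100}$.

Steps 1–4 take $O(\ell^3L^6)=O(t^{13/14})$ rounds, and $t_{k-1}=O(t^{13/14})$. Unless the run aborts, we therefore have

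$$n=t\big(1-O(t^{-1/14})\big)\ge L^5.\tag{7}$$

Call the run *typical* if it is accurate and every window of $n'$ rounds up to time $t_{k+1}$ contains $n'\nu_e+O(\sqrt{n'\ell})$ draws from each source $e$. By Lemma 4.5 and a union bound over at most $t_{k+1}^2$ windows, the implied constant can be chosen so that the second requirement fails with probability at most $\alpha/(16k^2)$. We now work in a typical run.

Both sources of a live term have positive frequency. For any other term, $\hat P_y=0$ almost surely in every batch. Such a term adds $O(\ell/n')$ to the error bar of a query of length $n'$, and $O(\ell L^{-5})$ to the bracket in $B_t$. It adds nothing to $\tilde G$ or to the $Z_l$.

*Search and bracket.* All queries in Steps 1 and 2 have error bars $O(r/\sqrt\ell)$. We show by induction that $\|\theta^j-\theta^*\|_\infty\le r_j$, which holds for $j=0$. The step size $\delta=(1-\gamma)r_j/3$ lies between $(1-\gamma)^2r/12$ and $1$.

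If a coordinate has absolute error at least $\gamma r_j+\delta$, Lemma 4.4 shows that its estimated sign is correct. Its new error is then at most $r_j-\delta=r_{j+1}$. Any other coordinate has new error at most $\gamma r_j+2\delta=r_{j+1}$. This completes the induction.

Consequently $\|\bar\theta-\theta^*\|_\infty\le(1-\gamma)r/4$. Lemma 4.4 gives $\pm h(\bar\theta\pm r\mathbf1)\ge\kappa(1-\gamma)r/2$, so Step 2 does not abort.

*Bias.* For a live term, $p_y$ is Lipschitz near $x_y^*$. Thus

$$D_y(u)=p_y(x_y^*)u+O(r^2),\qquad|u|\le2r.$$

These increments are $O(r)$, so by Lemma 4.1 their error bars are $O(\sqrt{r\ell/L^5}+\ell/L^5)=O(\sqrt\ell L^{-4})$. It follows that

$$\tilde p_y=p_y(x_y^*)+O(\sqrt\ell/L),\qquad\eta_y=O(\sqrt\ell L^{-4}).$$

For sources with $\nu_e>0$, the error bars of Step 4, the differences $\tilde\nu_e-\nu_e$, and the numbers $\chi_e$ are all $O(\sqrt{\ell/L^5})$. Hence $\tilde G=G+O(\sqrt\ell/L)$ is invertible, and

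$$\tilde\omega_y=\omega_y+O(\sqrt\ell/L),\qquad H=O(1),\qquad B_t=O(\sqrt\ell L^{-4}).\tag{8}$$

*Variance.* For $\nu_e>0$, the functions $\tilde g_e$ and $g_e$ are bounded and differ by $O(\sqrt\ell/L)$ in $L^1(Q_e)$. The function $\tilde g_e^2$ is a combination, with bounded coefficients, of $1$ and the indicators measured in Step 5. By accuracy, its sample mean is $Q_e\tilde g_e^2+O(\sqrt{\ell/n})$.

Summing over sources with weights $N_e/(n\tilde\nu_e^2)$ gives $V_t/n=\sigma^2+O(\sqrt\ell/L)$. Therefore

$$\sqrt{V_t/n}=\sigma+O(\ell^{1/4}L^{-1/2}).$$

Combining this with (7) and (8), we obtain, uniformly in $z\ge1$ and $\|c\|_\infty\le1$,

$$\operatorname{length}(I_t(z,V_t))=\frac{2\sigma z}{\sqrt t}+O\big((z^2+\ell)\,t^{-4/7}\big).\tag{9}$$

Equation (3) gives $z_k^2=2U_t+4\log k+\log z_k^2+O(1)$ and $z_k^2\ge2U_t$. Since $k=O(U_t)$, it follows that $z_k^2\le2U_t+5\log U_t+C$.

The events used for coverage and typicality fail with total probability at most $\sum_k6\alpha/(16k^2)<\alpha$. This proves the finite-time bound. By Borel–Cantelli, almost surely all late runs are typical, and (9) gives the limit. ∎

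**Proof of Corollary 3.1.** In run $k$, form $I_t^{c'}$ for each $c'\in k^{-1}\{-k,\dots,k\}^d$, dividing the right side of (3) by $(2k+1)^d$. Let $C_t$ be the set of $\theta$ with $c'^\top\theta\in I_t^{c'}$ for all these $c'$. Accuracy does not depend on the contrast, so the bound (6) holds for $C_t$.

The new critical value still satisfies $z_k^2\sim2\log\log t$. If $c'$ is the grid point nearest to $c$, then

$$\operatorname{length}(c^\top C_t)\le\operatorname{length}(I_t^{c'})+\frac1k\sum_{s,i}\operatorname{length}(I_t^{\mathbf e_{s,i}}).$$

The claim follows from (9) and the Lipschitz continuity of the seminorm $c\mapsto\sigma_c$. ∎

### 4.3 Attaining the Pointwise Constant

**Proof of Theorem 3.3.** Enumerate $\Xi=\{\xi_1,\xi_2,\dots\}$, allowing repetitions. In run $k$, let $z_k'\ge1$ solve

$$4k\log(4k^2)\,z_k'\exp(-z_k'^2/2)=\frac{\alpha}{8k^2}.$$

For fixed $\alpha$ we have $z_k'=O(\sqrt{\log k})$. Define

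$$I_t'=I_t(z_k',2|\mathcal S|tH^2),\qquad\mathcal R_t=\bigcup_{j\le k}\{x:1\le\sqrt t\,|x-\xi_j|\le k\}.$$

Let $I_t^\circ$ be the closed convex hull of $I_t\setminus(\mathcal R_t\setminus I_t')$.

For a fixed $j$, the true value $\psi$ lies in the $j$th set of this union only during a deterministic range of times whose endpoints have ratio at most $k^2$. Apply Lemma 4.3 to each of these $k$ ranges, with $V=2|\mathcal S|tH^2$, and use (5). The additional probability of excluding $\psi$ is at most $\sum_k\alpha/(8k^2)<0.21\alpha$. With (6), this proves coverage.

Now suppose that the MDP is regular and $\psi=\xi_j$. By (6) and Borel–Cantelli, almost surely $\psi\in I_t$ for all large $t$. Theorem 3.1(b) then gives

$$|\hat\psi_t-\psi|\le(\sigma+o(1))\rho_t.$$

Since $\rho_t\asymp\sqrt{k/t}$, eventually all of $I_t$ lies within $k/\sqrt t$ of $\xi_j$. Every point that survives is therefore either within $t^{-1/2}$ of $\psi$ or in $I_t'$.

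The interval $I_t'$ is centred at $\hat\psi_t$. By (7) and (8), its length is $O(\sqrt{(\log k)/t})=o(\rho_t)$. Hence

$$\operatorname{length}(I_t^\circ)\le|\hat\psi_t-\psi|+o(\rho_t)\le(\sigma+o(1))\rho_t.\qquad∎$$

### 4.4 Lower Bounds

**Lemma 4.6.** *The space $\mathfrak M$ is a Baire space, and $\psi$ and $\sigma$ are continuous on it. The law of any fixed number of rounds is continuous in total variation.*

**Lemma 4.7.** *Let $\mathcal M\in\mathfrak M$ and $\lambda\in(0,1)$. For $k\ge2$, put $n_k=(k!)^4$ and $\delta_k=\lambda\rho_{n_k}$. There is a continuous path $(\mathcal M_\beta)_{|\beta|\le\bar\beta}$ in $\mathfrak M$, with $\bar\beta>0$ and $\mathcal M_0=\mathcal M$, that has the following properties.*

*(i) The function $\psi(\beta)=\psi(\mathcal M_\beta)$ is continuously differentiable, and $\psi'\ge\lambda\sigma(\mathcal M)$.*

*(ii) If $|\beta-\beta'|\le\delta_k$, then $\mathbb P_\beta$ and $\mathbb P_{\beta'}$ differ on $\mathcal F_{n_{k-1}}$ by at most $Ck^{-3/2}$ in total variation.*

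*(iii) Fix $\epsilon>0$. For all large $k$, all $|\beta-\beta'|\le\delta_k$ and all $E\in\mathcal F_{n_k}$,*

$$\mathbb P_\beta(E)\ge\epsilon\quad\Longrightarrow\quad\mathbb P_{\beta'}(E)\ge2/k.$$

*The same implication holds for conditional probabilities given $\mathcal F_{n_{k-1}}$.*

**Proof of Theorem 3.2(a).** Let $T_t$ be the midpoint of $J_t$, or $0$ if $J_t$ is empty or unbounded. Every MDP that violates the conclusion belongs to one of the countably many sets

$$\mathfrak K=\Big\{\mathcal M:\ \mathbb P_{\mathcal M}\big(|T_t-\psi(\mathcal M)|\le\lambda^4\sigma(\mathcal M)\rho_t\text{ for all }t\ge N\big)\ge\epsilon\Big\},$$

with rational $\lambda,\epsilon\in(0,1)$ and integer $N\ge3$.

Each such set is closed. To see this, restrict to $t\le N'$, add a fixed slack to the inequalities, and pass to the limit in $\mathcal M$ using Lemma 4.6. Then let the slack tend to zero and $N'$ to infinity.

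It remains to show that $\mathfrak K$ has empty interior. Suppose that $\mathcal M$ is an interior point, and write $\sigma=\sigma(\mathcal M)$. Shorten the path of Lemma 4.7 so that it stays in $\mathfrak K$ and $\sigma(\mathcal M_\beta)\le\sigma/\lambda$. Define

$$E_k(\beta)=\{|T_{n_k}-\psi(\beta)|<\lambda^2\sigma\rho_{n_k}\}.$$

Take $K$ large, with $n_K\ge N$ and $\sum_{k>K}\delta_k\le\bar\beta$. Starting from $\beta_K=0$, we choose $\beta_k$ recursively and write

$$q_k=\mathbb P_{\beta_k}\Big(\bigcap_{K<j\le k}E_j(\beta_j)\Big).$$

The candidates for $\beta_k$ are $\beta^\pm=\beta_{k-1}\pm\delta_k$. By (i), the events $E_k(\beta^+)$ and $E_k(\beta^-)$ are disjoint. Given $\mathcal F_{n_{k-1}}$, one of their complements therefore has conditional $\mathbb P_{\beta_{k-1}}$-probability at least $1/2$. By (iii),

$$\mathbb P_{\beta^+}\big(E_k(\beta^+)\mid\mathcal F_{n_{k-1}}\big)+\mathbb P_{\beta^-}\big(E_k(\beta^-)\mid\mathcal F_{n_{k-1}}\big)\le2-2/k.$$

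Integrate this over $\bigcap_{K<j<k}E_j(\beta_j)$ under $\mathbb P_{\beta_{k-1}}$, and use (ii). One of the two candidates then gives

$$q_k\le(1-1/k)q_{k-1}+Ck^{-3/2}.$$

Thus $kq_k\le(k-1)q_{k-1}+Ck^{-1/2}$, and so $q_k\to0$.

On the other hand, if $K$ is large, then for $K<j\le k$,

$$|\psi(\beta_k)-\psi(\beta_j)|\le C\sum_{i>j}\delta_i\le C'j^{-2}\rho_{n_j}<(\lambda^2-\lambda^3)\sigma\rho_{n_j}.$$

The event defining $\mathfrak K$ at $\mathcal M_{\beta_k}$ therefore implies every $E_j(\beta_j)$ with $K<j\le k$. Hence $q_k\ge\epsilon$ for all $k$, a contradiction. ∎

**Proof of Theorem 3.2(b).** Take the path of Lemma 4.7. For large $k$, let

$$A_k=\{\psi(\delta_k)\in J_t\text{ for all }t\le n_k\}.$$

Coverage near $\mathcal M$ gives $\mathbb P_{\delta_k}(A_k)\ge1-\alpha$. We claim that $\mathbb P_0(A_k\text{ infinitely often})\ge1-\alpha$.

Otherwise there are $K$ and $\epsilon>0$ with $\mathbb P_0(\bigcap_{j\ge K}A_j^c)\ge\alpha+2\epsilon$. Consider the disjoint events

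$$E_k=A_k\cap\bigcap_{K\le j<k}A_j^c.$$

By (ii), for large $k$,

$$\mathbb P_{\delta_k}(E_k)\ge\mathbb P_{\delta_k}\Big(\bigcap_{K\le j<k}A_j^c\Big)-\alpha\ge\epsilon.$$

Then (iii) gives $\mathbb P_0(E_k)\ge2/k$ for all large $k$, which is impossible for disjoint events. This proves the claim.

Suppose that infinitely many $A_k$ occur. Since each $J_t$ is closed and $\psi(\delta_k)\to\psi(0)$, we have $\psi(0)\in J_t$ for all $t$. For infinitely many $k$, therefore,

$$\operatorname{length}(J_{n_k})\ge\psi(\delta_k)-\psi(0)\ge\lambda^2\sigma\rho_{n_k}.$$

Thus $\mathbb P_{\mathcal M}(A_{\mathcal M}\cap\{\mathcal L\ge\lambda^2\sigma\})\ge1-\alpha$. Let $\lambda\uparrow1$. ∎

## 5 Conclusions

The sharp iterated-logarithm constant for the quantile Bellman fixed point is $2\sigma$ at generic MDPs and $\sigma$ at any prescribed one. Both are attained with finite-sample coverage and a fixed number of counters.

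The resolution $m$ is fixed throughout. The exponent $4/7$ and the burn-in time have not been optimized. The schedule was chosen for the proof, and we make no claim about performance at moderate sample sizes. Shortening the burn-in and allowing $m$ to grow with $t$ are natural next problems.

## Appendix A. Proofs of Supporting Results in Section 4

### A.1 Proofs of Lemmas 4.1–4.3

**Lemma 4.1.** Condition on the start of a batch. Each source is chosen before its draw is made. The successive draws from a fixed source are therefore i.i.d., after adding independent draws if the sequence is finite.

For the first $N$ of them, Chernoff's bound and the inequality $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$ give

$$\mathbb P\big(|\sqrt{\hat p}-\sqrt p|>\sqrt{\ell/N}\big)\le2\exp(-\ell).$$

A batch has at most $2|\mathcal Y|$ measurements, and $N$ is at most its length. The batch lengths within a run sum to at most $t_{k+1}$. A union bound gives failure probability at most

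$$4|\mathcal Y|t_{k+1}\exp(-\ell)\le\alpha/(16k^2).$$

The remaining claims follow from $|\hat p-p|=|\sqrt{\hat p}-\sqrt p|(\sqrt{\hat p}+\sqrt p)$ and $|PF-\hat P\hat F|\le|P-\hat P|+\hat P|F-\hat F|$. ∎

**Lemma 4.2.** Suppose that the largest coordinate of $\theta^*-\theta$ is $r'>r$, attained at $(s,i)$. Every term of this coordinate satisfies

$$x_y^*\ge x_y(\theta)+(1-\gamma)r'>x_y(\theta+r\mathbf1).$$

Thus $F_y(x_y^*-)\ge F_y(x_y(\theta+r\mathbf1))$. By (1), $h_{s,i}(\theta+r\mathbf1)\le0$, a contradiction.

If the smallest coordinate is below $-r$, the reversed comparison at that coordinate gives $h_{s,i}(\theta-r\mathbf1)\ge h_{s,i}(\theta^*)\ge0$, again a contradiction. ∎

**Lemma 4.3.** For $|x|<1$ we have $\log(1+x)\ge x-x^2/(2(1-|x|))$. Hence, for $0<\lambda<1/H$,

$$\mathbb E\Big[\exp\Big(\lambda Z_l-\frac{\lambda^2Z_l^2}{2(1-\lambda H)}\Big)\Bigm|\mathcal G_{l-1}\Big]\le1+\lambda\mathbb E[Z_l|\mathcal G_{l-1}]\le\exp\big(\lambda\mathbb E[Z_l|\mathcal G_{l-1}]\big).$$

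Taking $\lambda=x/(1+Hx)$ shows that, for each $x>0$,

$$K_N(x)=\exp\Big(\frac{xW_N-\frac12x^2\sum_{l\le N}Z_l^2}{1+Hx}\Big)$$

is a nonnegative supermartingale starting at one. Integrate it against $dx/x$ over $[z/\sqrt{V_+},(z+1)/\sqrt{V_-}]$. The mixture starts at a value of at most $\frac12\log(4V_+/V_-)$.

Suppose that $W_N\ge z\sqrt V+Hz^2$ and $\sum_{l\le N} Z_l^2\le V$. For $x=w/\sqrt V$ with $w\in[z,z+1]$,

$$\log K_N(x)\ge\frac{(wz-w^2/2)+Hx\,z^2}{1+Hx}\ge\frac{z^2-1}2,$$

because the middle expression is a convex combination of $wz-w^2/2$ and $z^2$. These values of $x$ have mass $\log(1+1/z)\ge1/(2z)$.

By Ville's inequality, such a crossing has probability at most $\log(4V_+/V_-)\,z\exp((1-z^2)/2)$. Apply the same bound to $-Z_l$ and use $2\exp(1/2)<4$. ∎

### A.2 Proofs of Lemmas 4.4 and 4.5

**Lemma 4.4.** A left quantile at a level in $(0,1)$ belongs to the support of its law. Hence some live term of coordinate $(s,i)$ has $x_y^*\in[0,1]$. By Assumption 2 this point lies in $(0,1)$, so $\kappa_{s,i}>0$.

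Since $\nabla x_y=\mathbf e_{s,i}-\gamma\mathbf e_{v,j}$, row $(s,i)$ of $G$ equals $\kappa_{s,i}\mathbf e_{s,i}^\top$ minus $\gamma$ times a nonnegative row with sum $\kappa_{s,i}$. This is the stated factorization.

Let $F_s^*$ be the distribution function of $R+\gamma\theta^*(S',J)$. It is monotone, and at $\theta^*(s,i)$ it has value $\tau_i$ and a positive derivative. So for some $\kappa>0$,

$$\pm\big(F_s^*(\theta^*(s,i)\pm\delta)-\tau_i\big)\ge\kappa\delta,\qquad0<\delta\le1.$$

The hypothesis gives $\pm(x_y(\theta)-x_y^*)\ge\delta$ for all terms of coordinate $(s,i)$. Monotonicity of the $F_y$ completes the proof. ∎

**Lemma 4.5.** Under the first two mechanisms the rounds are i.i.d., and Hoeffding's inequality applies.

Under Markovian sampling, let $\bar\phi(s)$ be the expected contribution of a round that starts at $s$. Its stationary mean is $\nu\bar\phi=\sum_e\nu_eQ_e\phi_e$, where $\nu=(\nu_s)$. Let $P^\pi$ be the state transition matrix and put

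$$w=(I-P^\pi+\mathbf1\nu)^{-1}(\bar\phi-(\nu\bar\phi)\mathbf1).$$

Then $(I-P^\pi)w=\bar\phi-(\nu\bar\phi)\mathbf1$, and $w$ is bounded locally uniformly in $P^\pi$. The centred sum is therefore a martingale with bounded increments, plus a telescoping term of size at most $2\|w\|_\infty$. Apply Azuma's inequality. ∎

### A.3 Proofs of Lemmas 4.6 and 4.7

**Lemma 4.6.** Positivity of a density on $[1/j,1-1/j]$ is an open condition, and normalization is a closed one. So the MDPs with the given supports that satisfy Assumption 1 form a $G_\delta$ subset of a Banach space. Assumption 3 depends only on the supports.

At a regular MDP, Lemma 4.4 gives $\pm h(\theta^*\pm r\mathbf1)\ge\kappa(1-\gamma)r$ for $0<r\le1$. The score depends continuously on the MDP, uniformly in $\theta$. Lemma 4.2 therefore shows that $\theta^*$ is continuous at regular MDPs.

It follows that Assumption 2 is an open condition. It also follows that $G$, $\nu_e$, $Q_e(g_e^2)$ and $\sigma$ are continuous there. Thus $\mathfrak M$ is open in a $G_\delta$ set, so it is completely metrizable and hence Baire.

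Continuity in total variation follows by coupling the draws one at a time. ∎

**Lemma 4.7.** Consider functions $f_e$ with

$$Q_ef_e=0,\qquad\sum_e\nu_eQ_e(f_e^2)=1.$$

The choice $f_e=g_e/(\nu_e\sigma)$ gives $\sum_eQ_e(f_eg_e)=\sigma$. Lipschitz functions are dense in $L^2(Q_e)$. After centring and normalizing, we can therefore choose Lipschitz $f_e$ that satisfy both constraints and have $\sum_eQ_e(f_eg_e)>\lambda\sigma$.

Define $\mathcal M_\beta$ by $dQ_{e,\beta}=(1+\beta f_e)\,dQ_e$. By the proof of Lemma 4.6, this is a continuous path in $\mathfrak M$ for small $|\beta|$.

The score is continuously differentiable in $(\theta,\beta)$ near $(\theta^*,0)$. The implicit function theorem shows that $\psi(\beta)$ is continuously differentiable, with

$$\psi'(0)=-c^\top G^{-1}\partial_\beta h=\sum_eQ_e(f_eg_e)>\lambda\sigma.$$

This proves (i) for small $\bar\beta$.

The log-likelihood ratio of $\mathbb P_\beta$ to $\mathbb P_{\beta'}$ over a window, given its past, is $\Lambda=\sum_l\phi_{e_l}(X_l)$, where

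$$\phi_e=\log\frac{1+\beta f_e}{1+\beta'f_e}.$$

Taylor's formula gives

$$\|\phi_e\|_\infty\le C|\beta-\beta'|,\qquad Q_{e,\beta}\phi_e=\tfrac12(\beta-\beta')^2Q_e(f_e^2)\big(1+O(\bar\beta)\big).$$

The chain rule and Pinsker's inequality bound the distance in (ii) by $C\delta_k\sqrt{n_{k-1}}=O(k^{-2}\sqrt{\log k})$. This proves (ii).

For (iii), reduce $\bar\beta$ so that

$$\sum_e\nu_e(\beta)\,Q_{e,\beta}\phi_e\le\frac{(\beta-\beta')^2}{2\lambda}.$$

Consider a window of at most $n_k$ rounds. By Lemma 4.5, with conditional $\mathbb P_\beta$-probability at least $1-\epsilon/2$,

$$\Lambda\le\frac{n_k\delta_k^2}{2\lambda}+C_\epsilon\delta_k\sqrt{n_k}=(\lambda+o(1))\log k,$$

since $\log\log n_k\sim\log k$. If $\mathbb P_\beta(E)\ge\epsilon$, a change of measure now gives

$$\mathbb P_{\beta'}(E)\ge\tfrac\epsilon2\,k^{-\lambda-o(1)}\ge2/k$$

for large $k$. All bounds are uniform in the history before the window, so the conditional statement follows as well. ∎

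## Appendix B. Proof of Proposition 2.1

Up to an additive constant, the function $g_e$ of the transition source $(s,a)$ is $-\pi(a|s)\,\mathbb E[Y_s|A=a,S'=\cdot\,]$. In the product model, the function of the reward source is $-\pi(a|s)\,\mathbb E[Y_s|A=a,R=\cdot\,]$. Hence

$$\sigma^2=\sum_s\nu_s^{-1}\,\mathbb E\Big[\operatorname{Var}\big(\mathbb E[Y_s|A,S']\bigm|A\big)+\operatorname{Var}\big(\mathbb E[Y_s|A,R]\bigm|A\big)\Big].$$

Given $A$, the two centred projections are orthogonal. Therefore

$$\sigma^2\le\sum_s\nu_s^{-1}\,\mathbb E\operatorname{Var}(Y_s|A)\le\sigma_{\rm QTD}^2.$$

In the joint model, the reward source $(s,a,v)$ has $g_e=-\pi(a|s)P(v|s,a)\,Y_s|_{S'=v}$ up to a constant. The law of total variance then makes the first inequality an equality.

The variable $Y_s$ ranges over an interval of length at most $\sum_i|w_{s,i}|$. Thus $\sigma_{\rm QTD}^2\le\|w\|_1^2/(4\min_s\nu_s)$. Lemma 4.4 gives $\|w\|_1\le\|c\|_1/((1-\gamma)\min\kappa_{s,i})$, which proves the upper bound.

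For the ratio, take one state, $m=1$, $c=1$, and two equally likely actions. Let their reward distribution functions equal $\epsilon$ and $1-\epsilon$ at $1/2$. Then $Y_s=w\,1\{R\le1/2\}$, and

$$\sigma^2/\sigma_{\rm QTD}^2=4\epsilon(1-\epsilon).$$

Finally, Lemma 4.4 shows that $G^{-1}$ has nonnegative entries. If $c\ge0$ and $c\ne0$, then $w\ge0$ and some $w_{s,i}>0$. This coordinate has a live term with $x_y^*\in(0,1)$. The function $g_{e'(y)}$ is monotone and jumps at that point, so its variance is positive and $\sigma>0$. ∎
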